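\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\allowdisplaybreaks
\begin{document}
\title{The price of keeping jobs on time when machines are added, subject to a conflict graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of keeping jobs on time when machines are added}
\institute{}
\maketitle

\begin{abstract}
Weighted jobs with a common deadline $D$ and a conflict graph are to be scheduled on parallel machines whose number grows from 1 to a known bound $M$.
Jobs may be rescheduled, but a job that was on time must remain on time.
The paper studies the factor by which this requirement reduces the total weight of on-time jobs in the worst case.
For unit execution time jobs and $M\ge D!\,(1+\sqrt2)^{2D-2}$, the factor is determined to within an additive error of 1; for a fixed $D$, it is of order $M^{1/(2D)}$.
For such jobs and all longer deadlines, it is of order $\lambda=\ln M/\ln\ln M$, with a leading coefficient that is not monotone in $D$.
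For unit execution time jobs, interval conflict graphs and $D\ge2$, the factor is $(1+o(1))\lambda D/(D-1)$ as $M\to\infty$, and this guarantee is attained in polynomial time.
For arbitrary processing times, the factor is $\sqrt M$.
\end{abstract}

\section{Introduction}

A set $N=\{1,\dots,n\}$ of jobs is to be processed without preemptions on identical parallel machines, starting at time 0.
The jobs share an integer deadline $D$.
Job $j$ has a positive weight $w_j$ and a positive integer processing time $p_j\le D$.
Jobs that are adjacent in the conflict graph $G(N,E)$ must not overlap in time, and a set of pairwise nonadjacent jobs will be called \emph{compatible}.
For $X\subseteq N$, let $w(X)=\sum_{j\in X}w_j$.
For a schedule $\sigma$, let $J(\sigma)$ be the set of jobs completed by time $D$, and let $F(\sigma)=w(J(\sigma))$.
The largest value of $F$ on $m$ machines is denoted by $F^*(m)$.

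Suppose that machines are added one by one, up to a known number $M$, and that a promise to complete a job on time cannot be withdrawn.
A \emph{plan} is a sequence $\sigma_1,\dots,\sigma_M$, where $\sigma_m$ is a schedule on $m$ machines and
\begin{equation}\label{nested}
 J(\sigma_1)\subseteq J(\sigma_2)\subseteq\dots\subseteq J(\sigma_M).
\end{equation}
The machine and the starting time of a job may change from one schedule to the next.
The \emph{ratio} of a plan is
\[
 \max_{1\le m\le M}\frac{F^*(m)}{F(\sigma_m)}.
\]
Let $\rho(M,D)$ be the smallest number such that every instance with unit execution time (UET) jobs and deadline $D$ has a plan whose ratio does not exceed this number.
Let $\rho_{int}(M,D)$ be the same quantity for the instances in which $G$ is an interval graph.

Interval graphs correspond to the make-to-order system described by Zinder, Berli\'nska and Peter \cite{ZBP}.
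There, orders are weighted time intervals, and each of $D$ producers can take at most $m$ pairwise disjoint orders.
A plan tells which orders to accept while the quota $m$ is being raised, given that an accepted order can be passed to another producer but cannot be cancelled.

Condition (\ref{nested}) also originates in \cite{ZBP}.
That paper analyses the algorithms for UET jobs that keep all on-time jobs of an optimal two-machine schedule, and proves that each of them has the tight performance guarantee $m/2$ on $m$ machines.
Thus, a plan with an optimal $\sigma_2$ can have a ratio arbitrarily close to $M/2$, whatever the deadline.
This raises the question of how much of the loss is caused by keeping the jobs, and how much by insisting on an optimal start.

The question is answered below. Throughout, $\lambda=\ln M/\ln\ln M$, and asymptotic statements refer to $M\to\infty$.
\begin{itemize}
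\item If $M\ge D!\,(1+\sqrt2)^{2D-2}$, then $Dx-\frac12<\rho(M,D)\le Dx+1$, where $x\ge 1$ is the root of
\[
 D!\,x^2\left(x+\sqrt{x^2+x}\right)^{2D-2}=M.
\]
For example, $\rho(M,2)=(2M)^{1/4}+O(1)$. The bounds proved below place $\rho(1000,2)$ between 6.3 and 7.5, whereas $M/2=500$.
\item For all remaining deadlines, $\rho(M,D)$ lies between $(1-o(1))\lambda$ and $(2+o(1))\lambda$.
It is asymptotic to $c\lambda/\lfloor c\rfloor$ if $D/\lambda$ tends to a noninteger $c>1$, and to $\lambda$ if $D/\lambda\to\infty$.
So, a longer deadline can almost double the worst-case loss.
\item For interval graphs, the polynomial growth disappears already at $D=2$. Although $\rho_{int}(M,1)=\sqrt M$, one has $\rho_{int}(M,D)=(1+o(1))\lambda D/(D-1)$ uniformly in $D\ge2$.
\end{itemize}
The plans for interval graphs with $D\ge 2$ are constructed in polynomial time.
No such claim is made for general graphs, where even computing $F^*(M)$ includes the maximum clique problem.
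The lower bounds do not depend on complexity assumptions.
Two short propositions complete the picture: ratio 2 is always achievable for UET jobs of equal weight, and for arbitrary processing times and weights the best guarantee is $\sqrt M$ for every $D$.

\section{Related work}

Apart from the guarantee $m/2$, the paper \cite{ZBP} gives a polynomial-time algorithm for UET jobs on two machines, as well as integer linear programs and heuristics for arbitrary processing times.
For UET jobs, an interval conflict graph and unlimited machines, the problem is to find a heaviest union of $D$ families of pairwise disjoint intervals.
Arkin and Silverberg \cite{AS} solved it in polynomial time, and their algorithm is used in Section~\ref{sec:int}.

For $D=1$, a plan is essentially one compatible set whose $m$ heaviest jobs are compared, for each $m$, with the best compatible set of at most $m$ jobs.
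This is cardinality robustness, introduced for matchings by Hassin and Rubinstein \cite{HR}.
Kakimura and Makino \cite{KM} obtained ratio $\sqrt\mu$ for every independence system with exchangeability $\mu$.
The square root in Section~\ref{sec:arb} is the same phenomenon and is included for comparison.
For randomised strategies in the knapsack problem, Kobayashi and Takazawa \cite{KT} proved that ratio $O(\log\mu)$ is achievable and that ratio $\Omega(\log\mu/\log\log\mu)$ can be necessary.
These results do not give the bounds above.
Plans are deterministic, and for $D\ge2$ a limit on the number of machines is not equivalent to a limit on the number of on-time jobs.

Nested solutions under constraints that are relaxed over time were studied by Hartline and Sharp \cite{HS}.
For a growing cardinality bound, Bernstein et al.\ \cite{BDGH} obtained a constant ratio for a wide class of objectives; see \cite{Bien,DKSW} for later developments.
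In their model the selected set needs only to contain a good feasible solution, whereas here all accepted jobs must be completed.
Two ideas are borrowed from this line of work.
The instances in Section~\ref{sec:tight} consist of uniform groups of increasing value and decreasing density, as in \cite{BDGH}.
The algorithm in Section~\ref{sec:short} takes the largest step that preserves a target ratio, as does the greedy scaling of Disser et al.\ \cite{DKSW}.
Finally, Lemma~\ref{lem:knife} adapts the moving-knife procedure of Dubins and Spanier \cite{DS}, in the form used for indivisible items by Suksompong \cite{Suk}.

\section{Scheduling UET jobs}

Tardy jobs can be processed one by one after the deadline and will be ignored.
Rounding down all starting times of UET jobs preserves feasibility.
Hence, a schedule on $m$ machines can be viewed as $D$ time slots, each containing a compatible set of at most $m$ jobs.
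If a construction places a job in several slots, all its occurrences but one are deleted.

\subsection{An algorithm for short deadlines}\label{sec:short}

For a real $x\ge1$, denote
\[
 y=x+\sqrt{x^2+x},\qquad P_D(x)=D!\,x^2y^{2D-2}.
\]
The function $P_D$ is continuous, increasing and unbounded, $y\ge1+\sqrt2$, and
\begin{equation}\label{xy}
 y^2=x(2y+1).
\end{equation}

Call a nonempty compatible set of at most $M$ jobs a \emph{batch}.
Given $x$, the algorithm selects disjoint batches $B_1,B_2,\dots$ as follows.
Suppose that $i\ge0$ batches have been selected.
Let $W_i$ be their total weight, and let $\mathfrak B_i$ be the set of all batches disjoint from them.
If $i=D$, or if $w(B)\le xW_i$ for all $B\in\mathfrak B_i$, then the algorithm stops.
Otherwise, it computes the positive threshold
\begin{equation}\label{di}
 d_i=\max_{B\in\mathfrak B_i}\frac{w(B)-xW_i}{x(D-i)|B|}
\end{equation}
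and takes as $B_{i+1}$ a heaviest batch $B\in\mathfrak B_i$ that satisfies $w(B)\ge d_i|B|$.
A batch $H_i$ attaining the maximum in (\ref{di}) satisfies this inequality, because $x(D-i)\ge1$.
Therefore, $B_{i+1}$ exists and
\begin{equation}\label{growth}
 w(B_{i+1})\ge w(H_i)>xW_i.
\end{equation}
Furthermore, for $i\ge1$,
\begin{equation}\label{sparse}
 w(B)<d_{i-1}|B|\quad\mbox{for each $B\in\mathfrak B_i$ with $w(B)>W_i$,}
\end{equation}
since otherwise $B$ would have been preferred to $B_i$.
By (\ref{growth}) and (\ref{sparse}),
\[
 d_{i-1}|B_{i+1}|>w(B_{i+1})>w(B_i)\ge d_{i-1}|B_i|,
\]
so the sizes of the selected batches increase.

Let $r$ be the number of selected batches.
For a given $m$, let $i$ be the number of those that have at most $m$ jobs.
Schedule $\sigma_m$ allocates one slot to each of $B_1,\dots,B_i$.
If $i<r$, then the other $D-i$ slots receive the $\min\{(D-i)m,|B_{i+1}|\}$ heaviest jobs of $B_{i+1}$, with ties broken by job numbers.
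These schedules satisfy (\ref{nested}).
In other words, a batch is first spread over the free slots, and is later compressed into one slot to make room for the next batch.

\begin{theorem}\label{th:upper}
If $x\ge1$ and $M\le P_D(x)$, then the constructed plan has ratio at most $Dx+1$. Hence, $\rho(M,D)\le Dx+1$.
\end{theorem}
\begin{proof}
It will be shown first that
\begin{equation}\label{stop}
 w(B)\le xW_r\quad\mbox{for all } B\in\mathfrak B_r.
\end{equation}
For $r<D$, this is the stopping rule.
Let $r=D$, and denote $\Phi_i=W_i/d_{i-1}$ for $1\le i\le D$.
By (\ref{di}) and (\ref{growth}), $\Phi_1\ge w(H_0)/d_0\ge xD$.
For $1\le i<D$, let $z=w(H_i)/W_i>x$.
Then $W_{i+1}\ge(1+z)W_i$, and (\ref{sparse}) gives
\[
 d_i=\frac{w(H_i)}{|H_i|}\cdot\frac{z-x}{x(D-i)z}<d_{i-1}\,\frac{z-x}{x(D-i)z}.
\]
According to (\ref{xy}), $xz(1+z)-y^2(z-x)=x(z-y)^2\ge0$, and therefore
\[
 \Phi_{i+1}\ge(D-i)\,\frac{xz(1+z)}{z-x}\,\Phi_i\ge(D-i)y^2\,\Phi_i.
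\]
Consequently, $x\Phi_D\ge P_D(x)\ge M$.
By (\ref{sparse}), a batch $B$ violating (\ref{stop}) would have $|B|>w(B)/d_{D-1}>x\Phi_D\ge M$, which is impossible.

Now fix $m$, and let $i$ be as in the definition of $\sigma_m$.
The next step is to prove that
\begin{equation}\label{slot}
 w(B)\le xF(\sigma_m)\quad\mbox{for each $B\in\mathfrak B_i$ with $|B|\le m$.}
\end{equation}
For $i=r$, this follows from (\ref{stop}).
Let $i<r$.
If $(D-i)m\le|B_{i+1}|$, then the on-time jobs of $B_{i+1}$ have average weight at least $d_i$, and by (\ref{di}),
\[
 F(\sigma_m)\ge W_i+(D-i)md_i\ge W_i+(D-i)|B|d_i\ge w(B)/x.
\]
Otherwise, all jobs of $B_{i+1}$ are on time, and it suffices to check that $w(B)\le w(B_{i+1})$.
If $w(B)\ge d_i|B|$, this holds by the choice of $B_{i+1}$.
If not, then $|B|\le m<|B_{i+1}|$ gives $w(B)<d_i|B_{i+1}|\le w(B_{i+1})$.

Delete the jobs of $B_1,\dots,B_i$ from an optimal schedule on $m$ machines, and apply (\ref{slot}) to each nonempty slot. This yields
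\[
 F^*(m)\le W_i+DxF(\sigma_m)\le(Dx+1)F(\sigma_m),
\]
as required.
\qed
\end{proof}

\subsection{Tightness of the performance guarantee}\label{sec:tight}

Consider real numbers
\[
 1\le\mu_0\le\dots\le\mu_{k-1}\le M,\qquad \omega_0\ge\dots\ge\omega_{k-1}>\omega_k=0,
\]
such that the products $v_i=\mu_i\omega_i$, $0\le i<k$, are nondecreasing. Let $m_i=\lfloor\mu_i\rfloor$.
The corresponding \emph{layered instance} has levels $0,\dots,k-1$.
Level $i$ consists of $D$ groups, each containing $m_i$ UET jobs of weight $\omega_i$.
Two jobs conflict if and only if they belong to different groups.
A group of level $i$ weighs at most $v_i$, and
\begin{equation}\label{opt}
 F^*(m_i)\ge Dm_i\omega_i=Dv_i\,\frac{m_i}{\mu_i}.
\end{equation}

\begin{lemma}\label{lem:layer}
Let $q\ge0$ be an integer such that $k(q+1)>D$. For each plan for the layered instance, there exists a level $l$ such that
\begin{equation}\label{deficit}
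 F(\sigma_{m_l})\le qv_l+(q+1)\sum_{i<l}v_i+\bigl(D-l(q+1)\bigr)\mu_l\,\omega_{l+1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $n_i$ be the number of groups of levels $0,\dots,i$ that intersect $J(\sigma_{m_i})$.
Different groups cannot share a slot, so $n_{k-1}\le D<k(q+1)$.
Let $l$ be the smallest index with $n_l<(l+1)(q+1)$.
By the choice of $l$ and by (\ref{nested}), for each $0\le i\le l$, the set $J(\sigma_{m_l})$ intersects at least $i(q+1)$ groups of levels below $i$.
Hence, the number $e_i$ of groups of levels $i,\dots,l$ that intersect this set is at most $q+(l-i)(q+1)$.
With $v_{-1}=0$, the on-time jobs of levels $0,\dots,l$ therefore weigh at most
\[
 \sum_{i=0}^{l}e_i(v_i-v_{i-1})\le qv_l+(q+1)\sum_{i<l}v_i.
\]
These jobs occupy at least $l(q+1)$ slots.
Any other slot contains at most $\mu_l$ jobs, each of weight at most $\omega_{l+1}$.
\qed
\end{proof}

\begin{theorem}\label{th:lower}
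If $x\ge1$ and $M=P_D(x)$, then $\rho(M,D)\ge Dx-1/y>Dx-1/2$.
\end{theorem}
\begin{proof}
For $1\le i\le D$, denote
\[
 s_i=(1+y)^{i-1},\qquad \varphi_i=xy^{2i-2}\frac{D!}{(D-i)!}.
\]
Thus, $\varphi_1=xD$, $\varphi_{i+1}=(D-i)y^2\varphi_i$ and $x\varphi_D=M$.
Take $k=D+1$, $\mu_0=\omega_0=1$, $\mu_D=M$, and
\[
 \mu_i=y\varphi_i\quad(1\le i<D),\qquad \omega_i=s_i/\varphi_i\quad(1\le i\le D).
\]
The numbers $\mu_i$ are nondecreasing.
The numbers $\omega_i$ are nonincreasing, because $y^2\ge1+y$ by (\ref{xy}).
Moreover, $v_0=1$, $v_i=ys_i$ for $1\le i<D$, and $v_D=xs_D$.
Hence, $s_i=v_0+\dots+v_{i-1}$ for $1\le i\le D$, and the numbers $v_i$ are nondecreasing.

Apply Lemma~\ref{lem:layer} with $q=0$.
The right-hand side of (\ref{deficit}) equals $D\omega_1=v_0/x$ for $l=0$, and $s_D=v_D/x$ for $l=D$.
For $1\le l<D$, by (\ref{xy}), it equals
\[
 s_l+(D-l)\mu_l\,\omega_{l+1}=v_l\left(\frac1y+\frac{1+y}{y^2}\right)=\frac{v_l}{x}.
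\]
So, by (\ref{opt}), each plan has ratio at least $Dx\,m_l/\mu_l$ for some $l$.
It remains to note that $m_l=\mu_l$ for $l\in\{0,D\}$, while otherwise $m_l/\mu_l>1-1/\mu_1=1-1/(Dxy)$.
\qed
\end{proof}

\subsection{Long deadlines}

Theorems \ref{th:upper} and \ref{th:lower} determine $\rho(M,D)$ to within 1 whenever $M\ge P_D(1)$.
For longer deadlines, several slots can be allocated at each step.

\begin{theorem}\label{th:long}
Let $k$ and $b$ be integers, $1\le k\le D$ and $b\ge2$, and let $q=\lfloor D/k\rfloor$.
\begin{enumerate}
\item[(a)] If $M\le k!$, then $\rho(M,D)\le D/q$.
\item[(b)] If $M\ge(kb^2)^k$, then $\rho(M,D)\ge\dfrac{b-1}{b+3}\cdot\dfrac Dq$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\nu_i=k!/(k-i)!$ for $0\le i\le k$.
For $i\ge1$, let $X_i$ be the set of jobs in the $q$ heaviest slots of an optimal schedule on $\nu_i$ machines.
Given $m$, take the smallest $i\ge1$ with $m\le\nu_i$. Then $m\ge\nu_{i-1}$.
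Each of $X_1,\dots,X_{i-1}$ fits into $q$ slots on $m$ machines.
Since $\nu_i=(k-i+1)\nu_{i-1}$, each of the $q$ compatible sets forming $X_i$ fits into $k-i+1$ slots.
Altogether, $kq\le D$ slots suffice, so there is a schedule with $J(\sigma_m)=X_1\cup\dots\cup X_i$.
These schedules form a plan, and
\[
 F(\sigma_m)\ge w(X_i)\ge\frac qD F^*(\nu_i)\ge\frac qD F^*(m).
\]

(b) Consider the layered instance with $k$ levels and
\begin{equation}\label{geom}
 \mu_i=(kb^2)^i,\qquad \omega_i=(kb)^{-i},\qquad v_i=b^i.
\end{equation}
Since $D/k<q+1\le2q$, Lemma~\ref{lem:layer} gives, for each plan, a level $l$ with
\[
 F(\sigma_{m_l})\le v_l\left(q+\frac{q+1}{b-1}+\frac{D}{kb}\right)\le qv_l\left(1+\frac4{b-1}\right).
\]
On the other hand, $F^*(m_l)\ge Dv_l$ by (\ref{opt}).
\qed
\end{proof}

\begin{corollary}
Let $M\to\infty$, where $D$ may depend on $M$.
\begin{enumerate}
\item[(a)] If $D$ is fixed, then $\rho(M,D)=D\left(\dfrac{M}{4^{D-1}D!}\right)^{1/(2D)}+O(1)$.
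\item[(b)] If $D/\lambda\to c$, where $c>1$ is not an integer, then $\rho(M,D)/\lambda\to c/\lfloor c\rfloor$. If $D/\lambda\to\infty$, then $\rho(M,D)/\lambda\to1$.
\item[(c)] If $M<P_D(1)$, then $(1-o(1))\lambda\le\rho(M,D)\le(2+o(1))\lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $M=P_D(x)$, then $M/(4^{D-1}D!)=x^2(y/2)^{2D-2}$. Since $x\le y/2\le x+1/4$, statement (a) follows from Theorems \ref{th:upper} and \ref{th:lower}.

Let $k_+$ be the smallest integer with $k_+!\ge M$, and let
\begin{equation}\label{param}
 b=\lceil\ln\ln M\rceil,\qquad k_-=\left\lfloor\frac{\ln M}{\ln(b^2\ln M)}\right\rfloor.
\end{equation}
Both $k_-$ and $k_+$ are $(1+o(1))\lambda$.
For large $M$, $k_-\le\ln M$, and so $(k_-b^2)^{k_-}\le M$.
Theorem~\ref{th:long}, applied with $k_+$ and with $k_-$, gives (b).

In (c), $M<P_D(1)\le(6D)^D$ implies $D>\lambda$ for large $M$.
The lower bound follows from Theorem~\ref{th:long}(b) with $k=\min\{D,k_-\}$.
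If $D<k_+$, then Theorem~\ref{th:upper} with $x=1$ gives $\rho(M,D)\le k_+$.
Otherwise, Theorem~\ref{th:long}(a) gives $\rho(M,D)\le D/\lfloor D/k_+\rfloor<2k_+$.
\qed
\end{proof}

These lower bounds do not rely on starting with a single machine.
If all $\mu_i$ are multiplied by a positive integer $h$, the same proofs apply to plans that cover only $h,\dots,hM$ machines.

\subsection{Equal weights}

The loss is unbounded only because the weights differ.

\begin{proposition}
Each instance with UET jobs of equal weight has a plan with ratio at most 2.
\end{proposition}
\begin{proof}
Assume that all weights are 1.
Partition $N$ into sets $Q_1,Q_2,\dots$, where each $Q_i$ is a largest compatible set of jobs not in the preceding sets, and fix an order within each $Q_i$.
Given $m$, cut each $Q_i$ into consecutive parts of $m$ jobs, the last part possibly smaller, and let the first $D$ parts be the slots of $\sigma_m$.
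The $p$th job of $Q_i$ lies in the part numbered $\sum_{l<i}\lceil|Q_l|/m\rceil+\lceil p/m\rceil$. This number does not increase with $m$, so (\ref{nested}) holds.

Suppose that some job is tardy in $\sigma_m$, and let $s$ be the size of the last set $Q_i$ that contains an on-time job.
The slots taken by any one set contain on average at least $\min\{s,m/2\}$ jobs, so $F(\sigma_m)\ge D\min\{s,m/2\}$.
A compatible set of tardy jobs has at most $s$ elements.
Hence, $F^*(m)\le\min\{F(\sigma_m)+Ds,\,Dm\}\le2F(\sigma_m)$.
\qed
\end{proof}

\section{Scheduling UET jobs subject to an interval conflict graph}\label{sec:int}

In this section, each job is represented by a closed interval, and two jobs conflict if and only if their intervals intersect.
In a layered instance, different groups cannot share a slot.
In contrast, any $k$ families of disjoint intervals can share a slot, each keeping a $k$th of its weight, up to the weight of one job.

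\subsection{Sharing a time slot}

\begin{lemma}\label{lem:knife}
For $1\le i\le k$, let $X_i$ be a finite family of pairwise disjoint closed intervals with weights in $[a_i,u]$, where $0<a_i\le u$, and let $0\le T_i\le w(X_i)$.
Subfamilies $Y_i\subseteq X_i$ can be found in polynomial time such that intervals from different subfamilies do not intersect and, for each $i$,
\[
 w(Y_i)+u\ge\frac{T_i+u}{k},\qquad |Y_i|\le\frac1k\left(\frac{T_i}{a_i}+1\right).
\]
\end{lemma}
\begin{proof}
Let $t_i=(T_i-(k-1)u)/k$. The first inequality states that $w(Y_i)\ge t_i$.
If $t_i\le0$, take $Y_i=\emptyset$.
The other families are served one per round.
In each round, every waiting family $X_i$ marks its remaining intervals from left to right until their total weight reaches $t_i$.
The family whose last marked interval has the smallest right endpoint, say $z$, takes its marked intervals as $Y_i$ and leaves.
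Every other waiting family discards its intervals that contain a point not greater than $z$, and erases its marks.
Thus, intervals taken in different rounds are disjoint.

The last marked interval of a waiting family $X_l$ ends at or after $z$, so its unmarked intervals lie strictly to the right of $z$.
Hence, $X_l$ discards only marked intervals, and these weigh less than $t_l+u$.
It waits through at most $k-1$ rounds, and so retains weight at least $T_l-(k-1)(t_l+u)=t_l$.
The marking is therefore always possible.
Finally, the marking stops as soon as $t_i$ is reached, which gives
\[
 (|Y_i|-1)a_i<t_i\le\frac{T_i-(k-1)a_i}{k}
\]
and implies the second inequality.
\qed
\end{proof}

\subsection{An asymptotically optimal polynomial-time algorithm}

\begin{theorem}\label{th:int}
As $M\to\infty$, uniformly in $D\ge2$,
\[
 \rho_{int}(M,D)=(1+o(1))\,\frac{D}{D-1}\cdot\frac{\ln M}{\ln\ln M}.
\]
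A plan with this guarantee, specified by its distinct schedules and their ranges of $m$, can be constructed in time polynomial in the size of the instance and $\log M$.
\end{theorem}
\begin{proof}
Assume that $n>D$, since otherwise all jobs can be on time on one machine. Let job 1 be a heaviest job.
Denote
\[
 b=\lceil\ln\ln M\rceil,\qquad g=\left\lceil\frac{\ln M}{b^4}\right\rceil,\qquad k=\left\lceil\frac{\ln M}{\ln g}\right\rceil.
\]
Then $k=(1+o(1))\lambda$ and, for all sufficiently large $M$,
\begin{equation}\label{bgk}
 b\ge4,\qquad g\ge2,\qquad g^k\ge M,\qquad 4b^2g\le k.
\end{equation}
One slot is reserved for job 1, and $h=\lfloor D/b\rfloor$ slots are called spare.
The number of the remaining slots, called main, is
\begin{equation}\label{main}
 D'=D-1-h\ge(1-2/b)(D-1)>0.
\end{equation}

For each $a\in\{w_2,\dots,w_n\}$, let $V(a)$ be the largest weight of a union of $D'$ compatible sets consisting of jobs $j\ne1$ with $w_j\ge a$.
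The sizes of these sets are not restricted, so $V(a)$ and the sets can be found in polynomial time \cite{AS}.
For $1\le i\le k$, let
\[
 T_i=\max_a\,\min\{V(a),\,abDg^i\},
\]
let $a_i$ attain this maximum, and let $X_i$ be a union of weight $V(a_i)$ as above, partitioned into $D'$ compatible sets, some possibly empty.
Then
\begin{equation}\label{Ti}
 T_i\ge\left(1-\frac1b\right)\frac{D'}{D}\bigl(F^*(g^i)-w_1\bigr).
\end{equation}
Indeed, consider the on-time jobs other than job 1 in an optimal schedule on $g^i$ machines.
There are at most $Dg^i$ of them, and their total weight $R$ is positive and at least $F^*(g^i)-w_1$.
Deleting those lighter than $R/(bDg^i)$ removes weight at most $R/b$.
If $a$ is the smallest remaining weight, then $abDg^i\ge R$, and the $D'$ heaviest slots show that $V(a)\ge(1-1/b)RD'/D$.

Take a number $L$ greater than the distance between any two endpoints of the given intervals.
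For each $i$ and each $1\le t\le D'$, shift the intervals of the $t$th compatible set of $X_i$ by $tL$.
This turns each $X_i$ into a family of pairwise disjoint intervals.
Apply Lemma~\ref{lem:knife} with $u=w_1$, and let $Y_1,\dots,Y_k$ be the resulting sets of jobs.
For each $t$, the selected jobs that were shifted by $tL$ form a compatible set.
Consequently, each set $Z_i=Y_1\cup\dots\cup Y_i$ can be partitioned into $D'$ compatible sets.
Moreover, $T_l/a_l\le bDg^l$, and by (\ref{bgk}),
\begin{equation}\label{count}
 |Z_i|\le\sum_{l=1}^{i}\frac{2bDg^l}{k}\le\frac{4bDg^i}{k}\le\frac Db\,g^{i-1}<(h+1)g^{i-1}.
\end{equation}
Cut each of the $D'$ compatible sets of $Z_i$ into full parts of exactly $g^{i-1}$ jobs and one smaller, possibly empty, remainder.
By (\ref{count}), there are at most $h$ full parts.
Assign them to the spare slots, and assign the remainders to the main slots.
This schedule completes $\{1\}\cup Z_i$ on time on $g^{i-1}$ machines.

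Given $m$, take the smallest $i\ge1$ with $m\le g^i$. Since $m\ge g^{i-1}$, the above schedule can serve as $\sigma_m$.
The sets $Z_i$ are nested, so a plan is obtained.
By Lemma~\ref{lem:knife}, (\ref{Ti}) and (\ref{main}),
\[
 F(\sigma_m)\ge w_1+w(Y_i)\ge\frac{T_i+w_1}{k}\ge\left(1-\frac3b\right)\frac{D-1}{kD}\,F^*(m).
\]
This proves the upper bound. The construction requires at most $n$ calls of the algorithm from \cite{AS} and one application of Lemma~\ref{lem:knife}, with $k=O(\log M)$.

To show that the guarantee is tight, now let $k=k_-$ be given by (\ref{param}), and define $\mu_i$ and $\omega_i$ by (\ref{geom}) for all $i\ge0$. Note that $\mu_k\le M$.
For each level $0\le i\le k$, divide $[0,1)$ into $\mu_i$ equal half-open intervals, and introduce $D$ jobs of weight $\omega_i$ for each of them.
The conflict graph does not change if these intervals are replaced by slightly shorter closed ones, so it is an interval graph.
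All jobs of level $i$ can be on time on $\mu_i$ machines, and therefore $F^*(\mu_i)\ge Db^i$.

Consider any plan, and let $\ell_i$ be the total length of the half-open intervals of the jobs of level $i$ in $J(\sigma_M)$.
These jobs weigh $\ell_ib^i$.
Since the intervals in one slot are disjoint, $\sum_i\ell_i\le D$.
If $\ell_0=0$, then $F(\sigma_1)\le D/(kb)$ by (\ref{nested}), and the ratio is at least $kb\ge kD/(D-1)$.
Otherwise, $\ell_0\ge1$.
For $1\le l\le k$, schedule $\sigma_{\mu_l}$ has at most $D\mu_l$ on-time jobs, and by (\ref{nested}),
\[
 F(\sigma_{\mu_l})\le\sum_{i\le l}\ell_ib^i+D\mu_l\,\omega_{l+1}=\sum_{i\le l}\ell_ib^i+\frac{Db^l}{kb}.
\]
Dividing by $b^l$ and summing over $l$ gives
\[
 \sum_{l=1}^{k}\frac{F(\sigma_{\mu_l})}{b^l}\le\sum_{i=1}^{k}\ell_i+\frac1{b-1}\sum_{i=0}^{k}\ell_i+\frac Db
 \le D-1+\frac{2D}{b-1}\le(D-1)\frac{b+3}{b-1}.
\]
Hence, for some $l$,
\[
 \frac{F^*(\mu_l)}{F(\sigma_{\mu_l})}\ge\frac{b-1}{b+3}\cdot\frac{kD}{D-1}.
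\]
In both parts of the proof, $b$ and $k$ depend only on $M$, so the estimates are uniform in $D$.
\qed
\end{proof}

\section{Scheduling jobs with arbitrary processing times}\label{sec:arb}

The plans above move jobs between time slots.
Long jobs cannot be moved in this way, and the deadline then has no effect on the worst case.

\begin{proposition}
For all $M$ and $D$, each instance with arbitrary processing times has a plan with ratio at most $\sqrt M$.
This guarantee is tight even if $G$ is a star and $p_j=D$ for all $j$.
In particular, $\rho(M,1)=\rho_{int}(M,1)=\sqrt M$.
\end{proposition}
\begin{proof}
Let $\mu\le M$ be the largest integer with $F^*(\mu)\ge\mu F^*(1)/\sqrt M$.
Take an optimal schedule on $\mu$ machines, and order the machines by nonincreasing weight of their on-time jobs.
Let $\sigma_m$ keep the first $\min\{m,\mu\}$ of them.
For $m\le\mu$,
\[
 F(\sigma_m)\ge\frac m\mu F^*(\mu)\ge\frac{mF^*(1)}{\sqrt M}\ge\frac{F^*(m)}{\sqrt M}.
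\]
For $\mu<m\le M$,
\[
 F^*(m)<\frac{mF^*(1)}{\sqrt M}\le\sqrt M\,F^*(\mu)=\sqrt M\,F(\sigma_m).
\]

For tightness, let one job of weight $\sqrt M$ conflict with $M$ mutually compatible jobs of weight 1, and let all processing times be $D$.
If the first job is in $J(\sigma_1)$, then $F(\sigma_M)=\sqrt M$, whereas $F^*(M)=M$.
Otherwise, $F(\sigma_1)\le1$, whereas $F^*(1)=\sqrt M$.
\qed
\end{proof}

\section{Conclusions}

The linear loss found in \cite{ZBP} comes from starting with an optimal schedule.
When the first schedules are chosen with the later ones in mind, the worst-case loss for UET jobs is of order $M^{1/(2D)}$ for a fixed deadline and of order $\ln M/\ln\ln M$ for long deadlines.
For interval conflict graphs, the latter order is reached with only two time slots, and the best leading coefficient is attained in polynomial time.
The results leave open the shape of the drops of $\rho(M,D)/\lambda$ near integer values of $D/\lambda$, and the best constant for equal weights.
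Another direction for further research is to determine which other classes of conflict graphs admit a polylogarithmic ratio for $D=2$.

\begin{thebibliography}{11}

\bibitem{AS}
Arkin, E.M., Silverberg, E.B.: Scheduling jobs with fixed start and end times. Discrete Applied Mathematics \textbf{18}, 1--8 (1987)

\bibitem{BDGH}
Bernstein, A., Disser, Y., Gro{\ss}, M., Himburg, S.: General bounds for incremental maximization. Mathematical Programming \textbf{191}, 953--979 (2022)

\bibitem{Bien}
Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., Lutz, A.: Incremental submodular maximization: better than greedy. arXiv:2606.28558 (2026)

\bibitem{DKSW}
Disser, Y., Klimm, M., Schewior, K., Weckbecker, D.: Incremental maximization via continuization. arXiv:2305.01310 (2023)

\bibitem{DS}
Dubins, L.E., Spanier, E.H.: How to cut a cake fairly. American Mathematical Monthly \textbf{68}, 1--17 (1961)

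\bibitem{HS}
Hartline, J., Sharp, A.: An incremental model for combinatorial maximization problems. In: WEA 2006. LNCS, vol.~4007, pp. 36--48. Springer (2006)

\bibitem{HR}
Hassin, R., Rubinstein, S.: Robust matchings. SIAM Journal on Discrete Mathematics \textbf{15}, 530--537 (2002)

\bibitem{KM}
Kakimura, N., Makino, K.: Robust independence systems. SIAM Journal on Discrete Mathematics \textbf{27}, 1257--1273 (2013)

\bibitem{KT}
Kobayashi, Y., Takazawa, K.: Randomized strategies for cardinality robustness in the knapsack problem. Theoretical Computer Science \textbf{699}, 53--62 (2017)

\bibitem{Suk}
Suksompong, W.: Fairly allocating contiguous blocks of indivisible items. Discrete Applied Mathematics \textbf{260}, 227--236 (2019)

\bibitem{ZBP}
Zinder, Y., Berli\'nska, J., Peter, C.: Maximising the total weight of on-time jobs on parallel machines subject to a conflict graph. In: MOTOR 2021. LNCS, vol.~12755, pp. 280--295. Springer (2021). arXiv:2103.03346

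\end{thebibliography}
\end{document}
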